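# Penalized Network Cross-Validation at Bounded Degree: Selection among Block Models and Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen and Yang (2025) proved that penalized edge-sampling cross-validation can choose between stochastic block models, degree-corrected block models and graphons. Their guarantees need average degree above $\sqrt n$ once degree correction or a graphon is involved, and their comparison of these two classes assumes known degree parameters. We show that, with regularized fits computable in polynomial time, a single penalized criterion selects the model class and the number of communities when the average degree exceeds a constant depending on the model. The degree parameters are unknown, and the connectivity matrix may be singular. We also characterize the families of graphons that can be consistently distinguished from block models of all orders. If any method succeeds on such a family, even for dense networks, then penalized cross-validation succeeds at bounded degree. Among positive graphons, Hölder continuity of any order is sufficient, but continuity is not. A lower bound shows that the order of the degree requirement cannot be improved.

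**Keywords:** Cross-validation; Degree correction; Graphon; Model selection; Sparse networks

## 1 Introduction

The affiliation model, the stochastic block model (SBM), the degree-corrected block model (DCBM) and the graphon model describe a network with increasing flexibility. An analyst has to decide which class to use and, for a block model, how many communities it has. Many observed networks have only a few edges per node, so both decisions should be justified for sparse networks.

Within one class, the number of communities can be estimated by spectral, testing and likelihood methods (Le and Levina, 2022; Jin et al., 2023; Cerqueira et al., 2023). For the SBM, the non-backtracking spectrum is informative at bounded degree (Bordenave et al., 2018). Across classes, Bhadra et al. (2025) test between block models with a given number of communities, and Jin et al. (2025) give goodness-of-fit statistics. Yanchenko et al. (2026) construct finite-sample tests, whose power across classes is proved for a known number of communities and average degree much larger than $\sqrt n\log n$.

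Cross-validation (CV) treats all classes in the same way. The guarantees of Chen and Lei (2018), Li et al. (2020), Chakrabarty et al. (2025) and Wang and Wang (2026) concern underfitting within a class. The work closest to ours is Yang, Chen and Yang (2025), cited below as YCY. They added a complexity penalty to edge-sampling CV and proved consistency within and across classes. They later treated bipartite networks (Yang et al., 2026).

This paper makes two contributions. First, we keep the form of the YCY criterion, regularize the fits, and prove consistency at bounded degree for all their comparisons at once. The table lists the requirements for fixed model parameters and a fixed training proportion. Here $\rho_n$ is the scale of the edge probabilities, and $C$ depends on the model.

| Task | YCY | This paper |
|---|---|---|
| Order of an SBM; affiliation model or SBM | $n\rho_n\gtrsim\log n$; nonsingular connectivity | $n\rho_n\ge C$; distinct rows |
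| Order of a DCBM | $n\rho_n\gg n^{1/2}(\log n)^{1/4}$; positive definite connectivity | $n\rho_n\ge C$; nonproportional rows |
| SBM or DCBM | heterogeneity $\gg\max\{(\sqrt n\rho_n)^{-1},\sqrt{\log n/(n\rho_n)}\}$ | heterogeneity $\ge C/(n\rho_n)$ |
| SBM or graphon | $n\rho_n\gg n^{3/4}(\log n)^{1/4}$ with neighborhood smoothing | $n\rho_n\ge C$ |
| DCBM or graphon | the same, with known degree parameters | $n\rho_n\ge C$, with unknown degree parameters |

Second, we determine when the selection problem is solvable if the number of communities is not bounded in advance. Theorem 3 gives a condition on the graphon alternatives that is necessary for any method at any density. The same condition is sufficient for penalized CV at bounded degree.

Several ingredients come from earlier work. Degree trimming is due to Feige and Ofek (2005), and we use the bound of Le et al. (2017). Weighted clustering of normalized rows follows Gao et al. (2018). Our graphon fits take one energy-increment step, in the spirit of Frieze and Kannan (1999). The functional in Theorem 3 builds on the similarity distance of Lovász and Szegedy (see Lovász, 2012), and the necessity proof adapts the topological approach of Dembo and Peres (1994).

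Section 2 describes the procedure. Section 3 treats block models, Section 4 treats graphons, and Section 5 gives the lower bound. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. A matrix $M$ has rows $M_i$, spectral norm $\|M\|$ and Frobenius norm $\|M\|_F$. The entrywise product is denoted by $\circ$.

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The diagonal of $P$ does not affect the data, and we fill it in by the formula of the model. The training proportion $w\in(0,1)$ is fixed, and $q=1-w$. The positive constants $c,C$ may change from line to line.

### 2.2 The Hierarchy of Candidate Models

**Definition 1.** The DCBM class $\mathcal P^{(3,k)}$ consists of the matrices
$$Q_{ij}=\theta_i\theta_jB_{z_iz_j},$$
where $z\in[k]^n$, $\theta_i\ge0$, and $B$ is symmetric and nonnegative. The SBM class $\mathcal P^{(2,k)}$ requires $\theta\equiv1$. The affiliation class $\mathcal P^{(1,k)}$ also requires $B$ to be constant on its diagonal and constant off it. Communities may be empty.

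Fix a set of types $\mathcal T$ among $\{2\},\{3\},\{1,2\},\{2,3\},\{1,2,3\}$, and an integer $K\le n$. The *block candidates* are the pairs $(t,k)\in\mathcal T\times[K]$. We index them by $m=3(k-1)+t$ and write $\mathcal P^{(m)}=\mathcal P^{(t,k)}$. The graphon model has index $m_{\rm g}=3K+1$. The complexity of index $m$ is $d_m=m^2$.

The true model $m^*$ is the first candidate that contains $P$. As in YCY, fewer communities are preferred first, and a simpler class second.

### 2.3 The Penalized Cross-Validation Procedure

Each pair $i<j$ is placed independently in the training set $\mathcal E$ with probability $w$, and otherwise in the evaluation set $\mathcal E^c$. Both sets are symmetrized. Put $Y_{ij}=A_{ij}\mathbf 1\{(i,j)\in\mathcal E\}$ and
$$\|M\|_{\mathcal E^c}^2=\sum_{(i,j)\in\mathcal E^c}M_{ij}^2,\qquad \ell(Q)=\|A-Q\|_{\mathcal E^c}^2 .$$
By "$k$-means" we mean any algorithm for weighted $k$-means whose cost is within a fixed factor $\kappa$ of the optimum. Local search achieves this in polynomial time (Kanungo et al., 2004).

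**Algorithm 1.** The inputs are $A$, $K$, a probability bound $\bar\rho$, a constant $H\ge1$ and a penalty $\lambda$.

1. *Denoising.* Form $X$ from $Y/w$ by zeroing the rows and columns of nodes with more than $16n\bar\rho$ training edges. For each $k\le K$, let $Z=Z^{(k)}$ be a best symmetric rank-$k$ approximation of $X$, with its entries then clipped to $[0,\bar\rho]$.

2. *SBM and affiliation fits.* Apply $k$-means to the rows of $Z$, obtaining labels $\hat z$. The SBM fit averages $Z$ over each block. The affiliation fit averages $Z$ over $\{(i,j):\hat z_i=\hat z_j\}$ and over its complement.

3. *DCBM fit.* Put $\hat\theta_i=\|Z_i\|/(\bar\rho\sqrt n)$. Obtain labels $\hat z$ by applying $k$-means to the points $Z_i/\|Z_i\|$ with weights $\|Z_i\|^2$, labeling zero rows arbitrarily. The fit is $(\hat\theta_i\hat\theta_j\hat B_{\hat z_i\hat z_j})$, where, with $0/0=0$,
$$\hat B_{ab}=\min\left\{H\bar\rho,\ \frac{\sum_{\hat z_i=a,\hat z_j=b}\hat\theta_i\hat\theta_jZ_{ij}}{\sum_{\hat z_i=a,\hat z_j=b}\hat\theta_i^2\hat\theta_j^2}\right\}.$$

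4. *Graphon fits.* For each block fit $\hat P^{(m)}$, take an eigenvalue $\mu$ of $X-\hat P^{(m)}$ of largest modulus, with unit eigenvector $u$. Clip $\hat P^{(m)}+q\mu uu^\top$ to $[0,1]$ and give this fit the index $m_{\rm g}$. Optionally, add with the same index one further symmetric estimator $\tilde P$ computed from $(\mathcal E,Y)$.

5. *Selection.* Return the index $\hat m$ of a fit $F$ that minimizes $\ell(F)/|\mathcal E^c|+d_m\lambda$, where $m$ is the index of $F$.

The fits in Step 4 need not estimate the graphon well. Each only has to predict better than the block fit from which it was built. For this reason we can avoid smoothness assumptions.

**Assumption 1 (Probability bound).** $\max_{ij}P_{ij}\le\bar\rho$ and $1/n\le\bar\rho\le1$.

We start from a standard hold-out inequality (compare Wegkamp, 2003), in a form that remains useful at bounded degree.

**Proposition 1.** *Let Assumption 1 hold. Let $F_\alpha$ be finitely many symmetric matrices computed from $(\mathcal E,Y)$, and fix numbers $x_\alpha>0$. With probability at least $1-4\bar\rho\sum_\alpha x_\alpha^{-1}$, for all $\alpha$,*
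$$\tfrac12\|F_\alpha-P\|_{\mathcal E^c}^2-x_\alpha\le\ell(F_\alpha)-\ell(P)\le\tfrac32\|F_\alpha-P\|_{\mathcal E^c}^2+x_\alpha .$$

Thus the penalty has to dominate the mean squared error $a$ of the true model's fit. Proposition 1 of YCY requires it to dominate $\sqrt{a\bar\rho}$ as well, and assumes that all larger models are fitted accurately.

Our proofs compare fixed pairs of fitting procedures on one split. The results therefore also hold when the criterion is averaged over a fixed number of splits or folds.

## 3 Selection within and between Block Model Classes

### 3.1 A Finite-Sample Guarantee

The separation of $P$ from block candidate $m$ is
$$b_m=n^{-2}\inf_{Q\in\mathcal P^{(m)}}\|P-Q\|_F^2 .$$

**Assumption 2 (Degree normalization).** If $m^*$ has type 3, then $P_{ij}\le H\|P_i\|\|P_j\|/(n\bar\rho)$ for all $i,j$.

This holds whenever every row has norm at least $\bar\rho\sqrt{n/H}$. It also allows arbitrarily small degree parameters, because both sides are proportional to $\theta_i\theta_j$.

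**Theorem 1 (Joint selection of class and order).** *There is a constant $C_0$, depending only on $w$ and $\kappa$, with the following property. Suppose that $m^*$ is a block candidate with $K^*$ communities and that Assumptions 1 and 2 hold. With probability at least $1-C_0(\log n)/n$, we have $\hat m=m^*$ for every $\lambda$ such that*

1. *$\lambda\ge C_0H^2\bar\rho/n$;*
2. *$b_m\ge C_0(1+K^*\bar\rho)(d_{m^*}-d_m)\lambda$ for every candidate $m<m^*$.*

**Remark 1.** The event does not depend on $\lambda$, so the penalty may be random. One may take $K=n$, and $K^*$ may grow. For example, consider $K^*$ equal communities with edge probabilities $\bar\rho$ within and $\bar\rho/2$ between them, and take $H=4$. By the Eckart–Young theorem, a candidate with $K^*-l$ communities has $b_m\ge l\bar\rho^2/(2K^*)^2$. Also $d_{m^*}-d_m\le18lK^*$. So Theorem 1 applies for $K^*\le c\min\{(n\bar\rho)^{1/3},n^{1/4}\}$.

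### 3.2 Models with Fixed Parameters

For fixed $w$, the next assumption includes the settings of Theorems 1–4 of YCY.

**Assumption 3 (Fixed block structure).** $P_{ij}=\rho_n\theta_i\theta_jB_{0,z_iz_j}$, where $B_0$ is a fixed nonzero $K^*\times K^*$ matrix. Each community has at least $\pi_0n$ nodes, and $\theta_{\min}\le\theta_i\le\theta_{\max}$, for positive constants $\pi_0,\theta_{\min},\theta_{\max}$.

Let $v_n=n^{-1}\sum_i(\theta_i-\bar\theta_{z_i})^2$, where $\bar\theta_a$ is the mean of $\theta$ in community $a$. The heterogeneity measure in Definition 4 of YCY is at most $8\theta_{\max}^2v_n$.

**Corollary 1 (Consistency at bounded degree).** *Let Assumptions 1 and 3 hold, with $\bar\rho\asymp\rho_n$, $K^*\le K\le n$ and $H$ a sufficiently large constant. Suppose that either*

1. *$3\notin\mathcal T$, $\theta\equiv1$, and the rows of $B_0$ are distinct; or*
2. *$3\in\mathcal T$, and the rows of $B_0$ are nonzero and pairwise nonproportional.*

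*Put $v_n'=1$ if $\theta\equiv1$ or $\mathcal T=\{3\}$, and $v_n'=v_n$ otherwise. Then $m^*$ has $K^*$ communities, and there are constants $c,C$ such that $\mathbb P(\hat m=m^*)\to1$ whenever*
$$\mathbb P\big(C\rho_n/n\le\lambda\le c\rho_n^2v_n'\big)\to1 .$$

This range of penalties is nonempty once $n\rho_nv_n'$ exceeds a constant.

## 4 Selection between Block Models and Graphons

### 4.1 A Given Range of Community Numbers

Now let $P$ be arbitrary. Its spectral separation from the block candidates is
$$s_K=n^{-2}\inf\big\{\|P-Q\|^2:\ Q\in\mathcal P^{(\max\mathcal T,K)}\big\}.$$

**Theorem 2 (Selection of the graphon model).** *Let Assumption 1 hold. The constant $C_0$ can be chosen so that the following holds with probability at least $1-C_0(\log n)/n$. We have $\hat m=m_{\rm g}$ for every $\lambda\ge C_0H^2\bar\rho/n$ such that either*

1. *$s_K\ge C_0K^2\lambda$; or*
2. *the optional estimator $\tilde P$ is used, and $b_m\ge C_0(n^{-2}\|\tilde P-P\|_F^2+K^2\lambda)$ for every block candidate $m$.*

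**Remark 2.** The first condition involves no smoothness and no graphon estimation rate. The second is the analogue of Theorem 5 of YCY, with the estimation error $a$ in place of $\sqrt{a\rho_n}$. Neither needs balanced clusters or known degree parameters.

### 4.2 An Unbounded Number of Communities

Let $P_{ij}=\rho_nf(\xi_i,\xi_j)$, where $\rho_n\in(0,1]$, the graphon $f:[0,1]^2\to[0,1]$ is symmetric and measurable, and the $\xi_i$ are independent and uniform. Put $t=\max\mathcal T$.

Let $\mathcal B_k$ be the set of graphons equal almost everywhere to $\theta(x)\theta(y)B_{z(x)z(y)}$, where $z:[0,1]\to[k]$, both $\theta$ and $B$ are nonnegative, and $\theta\equiv1$ if $t=2$. Put $\mathcal B=\bigcup_k\mathcal B_k$. The true model of $f\in\mathcal B$ is the first pair in $\mathcal T\times\mathbb N$ whose form $f$ has. The true model of $f\notin\mathcal B$ is the graphon model.

Every graphon is a limit of block models, so we need to measure how far $f$ is from $\mathcal B_k$.

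**Definition 2.** Let $f_x=f(x,\cdot)$ and $g_x=\int f(x,y)f_y\,dy$, viewed in $L^2[0,1]$. Put
$$\Phi(u,v)=\begin{cases}\|u-v\|^2,&t=2,\\ \|u\|^2\|v\|^2-\langle u,v\rangle^2,&t=3,\end{cases}\qquad \Gamma_k(f)=\mathbb E\min_{1\le i<j\le k+1}\Phi(g_{\xi_i},g_{\xi_j}).$$

Lemma A.4 shows that $\Gamma_k(f)=0$ exactly when $f\in\mathcal B_k$.

We tune Algorithm 1 from the observed average degree $\hat\nu$ and a positive sequence $\beta=(\beta_k)$. Let $J=\lfloor\log_2\max(\hat\nu,2)\rfloor$ and
$$\bar\rho=\min\Big\{1,\frac{J2^J}{n}\Big\},\quad H=J^2,\quad\lambda=\frac{J^62^J}{n^2},\quad K=\max\{k\le J:\beta_k\ge2^{-J/3}\},\tag{4.1}$$
with $K=1$ if the last set is empty. This choice uses neither $\rho_n$ nor $f$.

**Theorem 3 (Exact condition for consistent selection).** *For a family $\mathcal G$ of graphons disjoint from $\mathcal B$, the following are equivalent.*

1. *For some sequence $\rho_n$, there are possibly randomized tests whose rejection probability tends to $0$ for each $f\in\mathcal B$ and to $1$ for each $f\in\mathcal G$.*
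2. *There is a positive sequence $\beta$ such that each $f\in\mathcal G$ satisfies $\Gamma_k(f)\ge\beta_k$ for all but finitely many $k$.*
3. *There is a positive sequence $\beta$ for which Algorithm 1, tuned by (4.1), has the following property. For each $f\in\mathcal B\cup\mathcal G$ there is $\tau(f)<\infty$ such that the true model is selected with probability tending to one whenever $\liminf n\rho_n>\tau(f)$.*

*Any sequence $\beta$ satisfying the second statement can be used in the third.*

The first statement allows dense networks and unlimited computation, and asks only whether $f$ is a block model. The third also recovers the class and the order, in polynomial time and at bounded degree.

**Corollary 2 (Hölder and continuous graphons).**

*(a) Let $\mathcal G$ consist of the graphons for which, on some interval, the map $x\mapsto f_x\in L^2$ is Hölder of some positive order and nonconstant. If $t=3$, require also that on this interval the map is nowhere zero and its values are not all proportional. Then Theorem 3 applies with $\beta_k=e^{-k^2}$.*

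*(b) At no density can any method consistently distinguish $\mathcal B$ from the continuous graphons outside $\mathcal B$, even those with values in $[1/2,1]$.*

**Remark 3.** Consider a piecewise Hölder graphon with finitely many pieces and, if $t=3$, no vanishing row. It belongs either to $\mathcal B$ or to the family in (a). One procedure is therefore consistent for all such graphons, with no separation assumption and no knowledge of the exponent.

## 5 Optimality of the Degree and Separation Conditions

Fix a step graphon $f$ with $k$ steps of positive length and a nonsingular connectivity matrix $B_0$, with $p=B_{0,11}\in(0,1/2]$. Let $h$ equal $1$ and $-1$ on the two halves of the first step, and $0$ elsewhere. For $\varepsilon\in(0,1]$, put
$$f^\varepsilon(x,y)=f(x,y)+\varepsilon p\,h(x)h(y).$$
This is a block model of rank $k+1$. The next bound uses the standard second moment method (see Mossel et al., 2015).

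**Theorem 4 (Lower bound).** *If $n\rho_n\varepsilon^2\le1/2$, every test between $f$ and $f^\varepsilon$ has error probabilities summing to at least $2/3$. Moreover, with probability tending to one uniformly in $\varepsilon$, the matrix $P$ generated by $f^\varepsilon$ has spectral distance at least $c(f)\varepsilon n\rho_n$ from every matrix of rank at most $k$.*

**Remark 4.** For $n\rho_n\ge1$, take $\varepsilon^2=1/(2n\rho_n)$. The separation from all models with $k$ communities is then at least $c\rho_n/n$, yet no method is consistent. So for bounded $K$ and $H$, the order $\rho_n/n$ is minimax optimal for the number of communities in Theorem 1, and for the first condition of Theorem 2.

**Remark 5.** If $\liminf n\rho_n<\infty$, a small fixed $\varepsilon$ shows that no method is consistent on all of $\mathcal B$. Hence $\tau(f)$ must depend on $f$. For a family $\mathcal G$ as in Theorem 3, consistent selection on all of $\mathcal B\cup\mathcal G$ is possible if and only if $n\rho_n\to\infty$.

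## 6 Discussion

With regularized fits, penalized CV can compare block models and graphons at bounded degree, for every family of alternatives on which the comparison is possible at all.

The results have several limits. They concern a fixed training proportion and the fits in Algorithm 1, which differ from the unregularized spectral fits of YCY. The constants are not sharp, and we do not claim the Kesten–Stigum threshold. We also do not claim optimality for the dependence on a growing $K^*$, or for the separation between two block classes of the same order. Finally, the tuning (4.1) is designed for the proofs and has not been calibrated numerically.

## Appendix A. Proofs

### A.1 Notation and Supporting Lemmas

Let $\Xi$ be the indicator matrix of $\mathcal E^c$. Put $W=\Xi-q\mathbf 1\mathbf 1^\top$ and $N=|\mathcal E^c|$. In this subsection and in the proofs of Theorems 1 and 2, Assumption 1 holds and $C$ depends only on $w$ and $\kappa$.

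**Lemma A.1.** *With probability at least $1-C/n$,*
$$\|X-P\|\le C\sqrt{n\bar\rho},\quad\|W\|\le C\sqrt n,\quad\|W\circ P\|\le C\bar\rho\sqrt n,\quad qn^2/2\le N\le n^2 .$$

*Proof.* We use Theorem 2.1 of Le et al. (2017). Let a graph have independent edges with probabilities $p_{ij}$, and put $\nu=n\max p_{ij}$. With probability at least $1-1/n$, the following holds. If the weights of edges incident to any set of at most $10n/\nu$ nodes are reduced, and the resulting maximal degree is $\nu'$, then the new adjacency matrix is within $C(\sqrt\nu+\sqrt{\nu'})$ of the original expectation in spectral norm.

Apply this to $Y$, for which $\nu\le n\bar\rho$. The case $\nu=0$ is trivial. If more than $10n/\nu$ nodes are trimmed, then some set of $s=\lceil10n/\nu\rceil$ nodes meets at least $8s\nu$ edges. For a fixed set the expected number is at most $s\nu$. By Chernoff's inequality and a union bound, this event has probability at most $2^n(e/8)^{8s\nu}\le e^{-n}$. The first bound follows, since the diagonal of $P$ contributes at most $\bar\rho$.

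A symmetric matrix with independent centered entries bounded by one has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). This gives the next two bounds, as the diagonals contribute at most $1$ and $\bar\rho$. The last bound follows from Chernoff's inequality. ∎

Let $\mathcal Q_k$ be the set of matrices in $\mathcal P^{(3,k)}$ with entries at most $H\bar\rho$. It contains every block fit with at most $k$ communities.

**Lemma A.2.** *(a) Every $Q\in\mathcal Q_k$ satisfies $\|W\circ Q\|\le\sqrt kH\bar\rho\|W\|$.*

*(b) For each $k$, with probability at least $1-C/n$, every $Q\in\mathcal Q_k$ satisfies*
$$\|Q-P\|_{\mathcal E^c}^2\ge\tfrac q2\|Q-P\|_F^2-CH^2k^2n\bar\rho^2 .$$

*Proof.* (a) Rescale $\theta$ to have maximum one in each community where it is not identically zero. Set the remaining rows and columns of $B$ to zero. Each nonzero $B_{ab}$ is then an entry of $Q$, so $B_{ab}\le H\bar\rho$. This also shows that $\mathcal Q_k$ is compact.

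For unit vectors $x,y$, put $x^a_i=x_i\theta_i\mathbf 1\{z_i=a\}$ and $y^a_j=y_j\theta_jB_{az_j}$. Then
$$x^\top(W\circ Q)y=\sum_a(x^a)^\top Wy^a\le H\bar\rho\|W\|\sum_a\|x^a\|\le\sqrt kH\bar\rho\|W\| .$$

(b) Let $Q_0$ be a point of $\mathcal Q_k$ nearest to $P$ in Frobenius norm. It is not random. With $\Delta=Q-P$ and $\Delta_0=Q_0-P$,
$$\|\Delta\|_{\mathcal E^c}^2-q\|\Delta\|_F^2=\langle W\circ(Q+Q_0-2P),Q-Q_0\rangle+\langle W,\Delta_0\circ\Delta_0\rangle .$$
The matrix $Q-Q_0$ has rank at most $2k$ and Frobenius norm at most $2\|\Delta\|_F$. By (a) and Lemma A.1, the first term has modulus at most $CHk\bar\rho\sqrt n\|\Delta\|_F$.

In the second term, the diagonal part has modulus at most $H\bar\rho\sqrt n\|\Delta_0\|_F$. The off-diagonal part is centered with variance at most $H^2\bar\rho^2\|\Delta_0\|_F^2$, so it obeys the same bound with probability at least $1-1/n$. Finally, $\|\Delta_0\|_F\le\|\Delta\|_F$ and
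$$CHk\bar\rho\sqrt n\|\Delta\|_F\le\tfrac q2\|\Delta\|_F^2+C'H^2k^2n\bar\rho^2 .\qquad∎$$

**Lemma A.3 (Accuracy of the true fit).** *Let $P\in\mathcal P^{(t,k)}$. Put $\epsilon=\|Z^{(k)}-P\|_F$ and $\eta=(1+\sqrt\kappa)\epsilon$. If $t=3$, assume the inequality in Assumption 2. If $t=1$ and $k\ge2$, assume that the squared Frobenius distance from $P$ to $\mathcal P^{(1,k-1)}$ exceeds $8\eta^2$. Then the fit $\hat P$ of $(t,k)$ satisfies $\|\hat P-P\|_F\le CH\epsilon$.*

*Proof.* **Case 1: SBM.** Let $\Pi$ be the orthogonal projection onto the span of the indicators of the fitted clusters. Since $P$ has at most $k$ distinct rows, $\|Z-\Pi Z\|_F\le\sqrt\kappa\epsilon$. For symmetric $Z$ and any orthogonal projection $\Pi$,
$$\|Z-\Pi Z\Pi\|_F\le\|Z-\Pi Z\|_F+\|\Pi(Z-Z\Pi)\|_F\le2\|Z-\Pi Z\|_F.\tag{A.1}$$
The claim follows because $\hat P=\Pi Z\Pi$.

**Case 2: affiliation model.** For $k=1$ this is Case 1. Otherwise let $n_1\le\dots\le n_k$ be the community sizes, and let $\gamma$ be the absolute difference of the two edge probabilities. Merging the two smallest communities gives $2n_1n_2\gamma^2>8\eta^2$. Rows of $P$ from communities $a\ne b$ have squared distance $(n_a+n_b)\gamma^2$.

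Assign each fitted cluster to the community whose row is nearest to the cluster mean. Call the resulting labels $z'$, and let $S=\{i:z_i'\ne z_i\}$. Since $\|\Pi Z-P\|_F\le\eta$, the triangle inequality gives
$$\gamma^2\sum_{i\in S}(n_{z_i}+n_{z_i'})\le4\eta^2 .$$
Each summand is at least $n_2$, so $|S|<n_1$. Thus $z'$ takes all $k$ values and is a relabeling of $\hat z$.

The matrix $P'=(B_{z_i'z_j'})$ differs from $P$ only in rows and columns indexed by $S$. In row $i\in S$ it differs in at most $n_{z_i}+n_{z_i'}+|S|\le2(n_{z_i}+n_{z_i'})$ places. Hence $\|P'-P\|_F\le4\eta$. Since $\hat P$ is the least squares affiliation fit with labels $\hat z$,
$$\|\hat P-Z\|_F\le\|P'-Z\|_F\le4\eta+\epsilon .$$

**Case 3: DCBM.** Write $P_i=\|P_i\|u_{z_i}$ with unit vectors $u_a$. Then $\|Z_i-\|Z_i\|u_{z_i}\|\le2\|Z_i-P_i\|$. The fitted centers $y_a$ therefore satisfy
$$\sum_i\big\|Z_i-\|Z_i\|y_{\hat z_i}\big\|^2\le4\kappa\epsilon^2 .$$
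Let $\Pi$ now project onto the span of the vectors $(\hat\theta_i\mathbf 1\{\hat z_i=a\})_i$, $a\in[k]$. The matrix with rows $\|Z_i\|y_{\hat z_i}$ has its columns in this span. So (A.1) gives $\|Z-\Pi Z\Pi\|_F\le4\sqrt\kappa\epsilon$.

Put $\vartheta_i=\|P_i\|/(\bar\rho\sqrt n)$ and $Z'_{ij}=\min\{P_{ij},H\bar\rho\hat\theta_i\hat\theta_j\}$. Both $\vartheta$ and $\hat\theta$ lie in $[0,1]^n$, and $\|\vartheta-\hat\theta\|\le\epsilon/(\bar\rho\sqrt n)$. Assumption 2 says that $P_{ij}\le H\bar\rho\vartheta_i\vartheta_j$, so
$$\|Z'-P\|_F\le H\bar\rho\|\vartheta\vartheta^\top-\hat\theta\hat\theta^\top\|_F\le2H\epsilon .$$
The matrix $\Pi Z'\Pi$ has the form $(\hat\theta_i\hat\theta_jB'_{\hat z_i\hat z_j})$. Each $B'_{ab}$ is a weighted average of the ratios $Z'_{ij}/(\hat\theta_i\hat\theta_j)$, so it lies in $[0,H\bar\rho]$. Among matrices of this form with this constraint, $\hat P$ is nearest to $Z$. Therefore
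$$\|\hat P-Z\|_F\le\|\Pi Z'\Pi-Z\|_F\le\|Z'-Z\|_F+\|\Pi Z\Pi-Z\|_F\le(2H+1+4\sqrt\kappa)\epsilon .\qquad∎$$

### A.2 Proof of Proposition 1

Condition on $(\mathcal E,Y)$, and put $V=\|F_\alpha-P\|_{\mathcal E^c}^2$. Then
$$\ell(F_\alpha)-\ell(P)-V=-4\sum_{i<j}\Xi_{ij}(A_{ij}-P_{ij})(F_\alpha-P)_{ij}$$
is centered with variance at most $8\bar\rho V$. By Chebyshev's inequality, its modulus exceeds $V/2+x_\alpha$ with probability at most $8\bar\rho V/(V/2+x_\alpha)^2\le4\bar\rho/x_\alpha$. A union bound completes the proof. ∎

### A.3 Proof of Theorem 1

Apply Proposition 1 with $x_\alpha=mn\bar\rho$ for each fit of index $m$. There are at most $m_{\rm g}$ graphon fits, so the failure probability is at most
$$\frac4n\Big(1+\sum_{m\le3K}\frac1m\Big)\le\frac{C\log n}n .$$
We work on the event of Proposition 1 and on the events of Lemma A.1 and of Lemma A.2(b) with $k=K^*$.

**The true model.** Since $P$ has rank at most $K^*$, the rank-$K^*$ approximation of $X$ is within $2\|X-P\|$ of $P$ in spectral norm. Clipping does not increase the Frobenius error. Hence
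$$\epsilon^2=\|Z^{(K^*)}-P\|_F^2\le8K^*\|X-P\|^2\le CK^*n\bar\rho .$$
If $m^*$ is an affiliation model with $K^*\ge2$, the two conditions of the theorem give $n^2b_{m^*-3}\ge C_0^2K^*n\bar\rho$. For large $C_0$ this exceeds $8\eta^2$. So Lemma A.3 applies in every case, and since $K^*\le m^*$,
$$\ell(\hat P^{(m^*)})-\ell(P)\le CH^2m^*n\bar\rho.\tag{A.2}$$

**Case 1: $m>m^*$.** By Proposition 1 and (A.2), every fit $F$ of index $m$ satisfies
$$\ell(F)-\ell(\hat P^{(m^*)})\ge-CH^2mn\bar\rho .$$
Its additional penalty, on the scale of $\ell$, is $N(d_m-d_{m^*})\lambda\ge\frac q2C_0H^2mn\bar\rho$. For large $C_0$, the fit $F$ is not selected.

**Case 2: $m<m^*$.** Proposition 1, Lemma A.2(b) and (A.2) give
$$\ell(\hat P^{(m)})-\ell(\hat P^{(m^*)})\ge\tfrac q4n^2b_m-C(1+K^*\bar\rho)H^2m^*n\bar\rho .$$
By the first condition, $H^2m^*n\bar\rho\le(d_{m^*}-d_m)n^2\lambda$. By the second, for large $C_0$ the right side exceeds $n^2(d_{m^*}-d_m)\lambda$. This is at least the penalty saved by choosing $m$. ∎

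### A.4 Proof of Corollary 1

Constants may now depend on the fixed parameters. When $3\in\mathcal T$, every row of $P$ has norm of order $\rho_n\sqrt n$, so Assumption 2 holds for large $H$. By Theorem 1, it remains to prove $b_m\ge c\rho_n^2v_n'$ for $m<m^*$. Let $Q\in\mathcal P^{(m)}$, with $k\le K^*$ communities. The following cases cover all possibilities.

**Case 1: $\theta\equiv1$, $m$ has type 1 or 2, and $P\notin\mathcal P^{(m)}$.** Each true community $a$ has at least $\pi_0n/k$ nodes with a common label $\sigma(a)$ under $Q$. If $B'$ is the connectivity matrix of $Q$, then
$$\|P-Q\|_F^2\ge(\pi_0n/k)^2\sum_{a,b}(\rho_nB_{0,ab}-B'_{\sigma(a)\sigma(b)})^2 .$$
The possible matrices $(B'_{\sigma(a)\sigma(b)})$ form a finite union of closed cones. This union does not contain $B_0$, since $P\notin\mathcal P^{(m)}$. Hence $b_m\ge c\rho_n^2$.

**Case 2: $B_0$ has nonproportional rows and $k<K^*$.** Any two rows of $B_0$ have a nonzero $2\times2$ minor. For $i,i'$ in different communities, Lagrange's identity gives
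$$\|P_i\|^2\|P_{i'}\|^2-\langle P_i,P_{i'}\rangle^2\ge cn^2\rho_n^4 .$$
So the angle between these rows is bounded below, and every line through the origin is at distance at least $c\rho_n\sqrt n$ from one of them.

Form $\lceil\pi_0n\rceil$ disjoint groups, each with one node from every community. In each group, two nodes have their rows of $Q$ on a common line. Summing over groups gives $b_m\ge c\rho_n^2$.

**Case 3: $B_0$ has nonzero nonproportional rows, $k=K^*$, and $m$ has type 1 or 2.** By Case 2, rows of $P$ from different communities are at least $2r$ apart, where $r=c\rho_n\sqrt n$. All rows of $P$ have norm at most $Cr$. If all rows of some community are at distance at least $r$ from all rows of $Q$, then $\|P-Q\|_F^2\ge\pi_0nr^2$. This suffices because $v_n$ is bounded.

Otherwise each community $a$ has a row at distance less than $r$ from some row $y_a$ of $Q$. The $y_a$ are distinct, so they are all the rows of $Q$. For $b\ne z_i$ we have $\|P_i-y_b\|\ge r\ge c\|P_i-y_{z_i}\|$. Since a mean minimizes the sum of squared distances,
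$$\|P-Q\|_F^2\ge c\sum_i\|P_i-y_{z_i}\|^2\ge cn\rho_n^2\sum_i(\theta_i-\bar\theta_{z_i})^2=cn^2\rho_n^2v_n .\qquad∎$$

### A.5 Proof of Theorem 2

The graphon penalty, on the scale of $\ell$, is $Nd_{m_{\rm g}}\lambda\le16K^2n^2\lambda$. It suffices to show that each block fit $Q$ is beaten by some graphon fit by more than this amount.

**First condition.** Let $(\mu,u)$ be the eigenpair attached to $Q$ in Step 4. We have $u^\top(\Xi\circ(A-Q))u=q\mu+R$, where
$$R=u^\top\{\Xi\circ(A-P)+W\circ P-W\circ Q+q(P-X)\}u .$$
Given the training data, the first term of $R$ is centered with variance at most $2\bar\rho$. With probability at least $1-6/n$, its modulus is at most $\sqrt{Kn\bar\rho}$ for all block fits. Lemmas A.1 and A.2(a) bound the other terms, so $R^2\le CKH^2n\bar\rho$.

Clipping to $[0,1]$ cannot increase $\ell$, and $\|uu^\top\|_{\mathcal E^c}\le1$. The graphon fit $F$ built from $Q$ therefore satisfies
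$$\ell(Q)-\ell(F)\ge2q\mu(q\mu+R)-q^2\mu^2\ge\tfrac12q^2\mu^2-2R^2 .$$
Also $\mu^2=\|X-Q\|^2\ge\frac12\|P-Q\|^2-\|X-P\|^2$. For large $C_0$, it follows that
$$\ell(Q)-\ell(F)\ge\tfrac14q^2n^2s_K-CKH^2n\bar\rho>16K^2n^2\lambda .$$

**Second condition.** Use Proposition 1 as in Section A.3, and Lemma A.2(b) with $k=K$. For large $C_0$,
$$\ell(\hat P^{(m)})-\ell(\tilde P)\ge\tfrac q4n^2b_m-\tfrac32\|\tilde P-P\|_F^2-CH^2K^2n\bar\rho>16K^2n^2\lambda .\qquad∎$$

### A.6 Proof of Theorem 3

Let $T_f$ be the integral operator with kernel $f$, so that $g_x=T_ff_x$. The cut norm is $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$. The cut distance $\delta_\square(f,f')$ is the infimum of $\|f-f'\|_\square$ over measure-preserving relabelings. We use three facts from Lovász (2012).

- The space of graphons is compact under $\delta_\square$ (Theorem 9.23).
- Homomorphism densities are continuous under $\delta_\square$ (Lemma 10.23).
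- For symmetric $U$ with $|U|\le1$, $\|T_U\|^4\le\operatorname{tr}T_U^4\le4\|U\|_\square$ (Lemma 8.12).

**Lemma A.4.** *For each $t\in\{2,3\}$, the following hold.*

*(a) $\Gamma_k(f)=0$ if and only if $f\in\mathcal B_k$. For $t=3$, such an $f$ has a representation with $\theta(x)=\|f_x\|$.*

*(b) $\Gamma_k$ is continuous under $\delta_\square$.*

*(c) Let $M=(f(\xi_i,\xi_j))$, with any diagonal entries in $[0,1]$. If $k\le n^{1/3}$ and $\Gamma_k(f)\ge n^{-1/3}$, then with probability tending to one, uniformly in $f$ and $k$,*
$$\inf_{Q\in\mathcal P^{(t,k)}}\|M-Q\|^2\ge cn^2\Gamma_k(f)/k .$$

*Proof.* (a) If $f\in\mathcal B_k$, two of any $k+1$ points share a label, so $\Gamma_k(f)=0$.

Conversely, let $\Gamma_k(f)=0$. The support of the law of $g_\xi$ cannot contain $k+1$ points with $\Phi$ positive on every pair. It therefore consists of at most $k$ points if $t=2$, and lies on $k$ lines through the origin if $t=3$.

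For $v\in\ker T_f$, we have $\langle f_x,v\rangle=0$ for almost every $x$. By separability, $f_x\in(\ker T_f)^\perp$ for almost every $x$. Since $T_f$ is injective on that space, the rows $f_x$ also lie on $k$ points or $k$ lines.

Thus $f_x=\theta(x)u_{z(x)}$, with $\theta\equiv1$ if $t=2$ and $\theta(x)=\|f_x\|$ if $t=3$. Let $\Pi$ project onto the span of the functions $\theta\mathbf 1\{z=a\}$. Then $T_f=\Pi T_f$, and by symmetry $T_f=\Pi T_f\Pi$. This is the required block form, and its coefficients are nonnegative because $f$ and $\theta$ are.

(b) The functional $\Gamma_k$ is invariant under relabeling. If $g'$ is defined from a second graphon $f'$, then
$$\mathbb E\|g_\xi-g'_\xi\|^2=\|T_f^2-T_{f'}^2\|_{\rm HS}^2\le4\|T_f-T_{f'}\|^2 .$$
As $\Phi$ is Lipschitz on the unit ball, $|\Gamma_k(f)-\Gamma_k(f')|\le C(k+1)\delta_\square(f,f')^{1/4}$.

(c) Put $\hat g_i=n^{-3/2}(M^2)_i$. Then $\|\hat g_i\|\le1$ and $\langle\hat g_i,\hat g_j\rangle=n^{-3}(M^4)_{ij}$. Given $\xi_i$ and $\xi_j$, this inner product has mean $\langle g_{\xi_i},g_{\xi_j}\rangle+O(1/n)$, also when $i=j$. Changing any other latent variable changes it by at most $3/n$. By McDiarmid's inequality and a union bound, with probability tending to one,
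$$\max_{i,j}|\Phi(\hat g_i,\hat g_j)-\Phi(g_{\xi_i},g_{\xi_j})|\le C\sqrt{\log n/n}=o(\Gamma_k).$$

Form $L=\lfloor n/(k+1)\rfloor$ fixed disjoint groups of $k+1$ nodes. The within-group minima of $\Phi(g_{\xi_i},g_{\xi_j})$ are independent, lie in $[0,1]$ and have mean $\Gamma_k$. By Chebyshev's inequality, their sum is at least $L\Gamma_k/2$, except with probability $4/(L\Gamma_k)=O(n^{-1/3})$. For large $n$, the within-group minima of $\Phi(\hat g_i,\hat g_j)$ then sum to at least $L\Gamma_k/4$.

Now take any $Q\in\mathcal P^{(t,k)}$, and put $e_i=\|\hat g_i-n^{-3/2}(QM)_i\|$. Then
$$\sum_ie_i^2=n^{-3}\|(M-Q)M\|_F^2\le\|M-Q\|^2/n .$$
Each group contains two nodes $i,j$ with the same label under $Q$. Their rows of $QM$ are equal if $t=2$ and lie on one line through the origin if $t=3$. In both cases $\Phi(\hat g_i,\hat g_j)\le(e_i+e_j)^2$. For $t=3$, this follows from $\Phi(u,v)=\|u\wedge v\|^2$ and $u\wedge v=u^\perp\wedge v+u^\parallel\wedge v^\perp$, where components are taken relative to that line. Summing over groups gives $L\Gamma_k/4\le2\|M-Q\|^2/n$. ∎

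**Statement 3 implies statement 1.** Take $\rho_n=1$, and reject when the graphon model is selected.

**Statement 1 implies statement 2.** Let $\Psi_n(f)$ be the rejection probability. It is a finite linear combination of homomorphism densities of $f$, so it is continuous under $\delta_\square$. The sets
$$\mathcal F_k=\{f:\Psi_n(f)\ge1/2\text{ for all }n\ge k\}$$
are closed, hence compact, and they are disjoint from $\mathcal B$. By Lemma A.4(a) and (b), $\beta_k=\min_{\mathcal F_k}\Gamma_k$ is positive. We set $\beta_k=1$ if $\mathcal F_k$ is empty. Each $f\in\mathcal G$ lies in $\mathcal F_k$ for all large $k$, which proves statement 2.

**Statement 2 implies statement 3.** If $f=0$ almost everywhere, all fits vanish and the first candidate is selected. Otherwise put $\bar f=\iint f>0$. The law of large numbers for U-statistics and Chebyshev's inequality give $\hat\nu/(n\rho_n\bar f)\to1$ in probability. If $\tau(f)$ is large, then with probability tending to one,
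$$n\rho_n\bar f/4\le2^J\le\min\{n,\,2n\rho_n\bar f\}.$$

At most four integers satisfy these bounds. By a union bound, it suffices to treat each of them as a deterministic value of $J$. Increasing $\tau(f)$ makes all of them as large as we wish. For large $J$,
$$\rho_n\le\bar\rho\le2J\rho_n,\qquad C_0H^2\bar\rho/n\le\lambda\le4J^62^{-J}\rho_n^2.\tag{A.3}$$
Also $K\to\infty$ as $J\to\infty$, because every $\beta_k$ is positive. We apply Theorems 1 and 2 conditionally on the latent variables.

**Case 1: $f\in\mathcal G$.** For large $J$, we have $\Gamma_K(f)\ge\beta_K\ge2^{-J/3}\ge n^{-1/3}$ and $K\le J\le\log_2n$. By Lemma A.4(c), with probability tending to one,
$$s_K\ge c\rho_n^22^{-J/3}/J .$$
By (A.3), this exceeds $C_0K^2\lambda$ for large $J$. Theorem 2 applies.

**Case 2: $f\in\mathcal B$.** Let $m^*$ be the true model of $f$. It is a candidate for large $J$. Filling in the diagonal by its formula gives $P\in\mathcal P^{(m^*)}$ and $\max P_{ij}\le\rho_n$ almost surely. For the diagonal, note that $\theta(x)\theta(y)B_{aa}\le1$ almost everywhere on a block implies $\theta(x)^2B_{aa}\le1$ almost everywhere.

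Suppose that $m^*$ has type 3, and use the representation with $\theta(x)=\|f_x\|$. For every label $a$ on which $\theta$ is not almost everywhere zero, $\int\theta(y)^2B_{az(y)}^2dy=1$. By the law of large numbers, with probability tending to one, $\|P_i\|\ge\rho_n\theta(\xi_i)\sqrt n/2$ for all $i$. Hence
$$P_{ij}\le\frac{4(\max B)\|P_i\|\|P_j\|}{n\rho_n}\le\frac{8J(\max B)\|P_i\|\|P_j\|}{n\bar\rho}.$$
Since $H=J^2$, Assumption 2 holds for large $J$.

Finally, let $m=(t',k)$ be one of the finitely many candidates before $m^*$. If $f$ is not of type $\max(t',2)$ with $k$ communities, Lemma A.4(a) and (c), applied with that type, give $b_m\ge c(f)\rho_n^2$ with probability tending to one. Otherwise $t'=1$ and $m^*=(2,k)$. Every community then has order $n$ nodes with probability tending to one, and Case 1 of Section A.4 gives the same bound.

Thus $m^*$ is also the first candidate containing $P$. By (A.3), both conditions of Theorem 1 hold for large $J$. ∎

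### A.7 Proof of Corollary 2

(a) By continuity, $f_x\in(\ker T_f)^\perp$ for every $x$ in the given interval. Hence $x\mapsto g_x$ inherits the assumed properties of $x\mapsto f_x$. Choose $x_0<x_1$ in the interval with $\Phi(g_{x_0},g_{x_1})>0$.

On $[x_0,x_1]$, let $\varphi(x)$ be the distance between $g_x$ and $g_{x_0}$ if $t=2$, and the angle between them if $t=3$. In the second case the norms $\|g_x\|$ are bounded below, and all angles lie in $[0,\pi/2]$. In both cases $\varphi$ is Hölder of some order $\alpha>0$, $\varphi(x_0)=0<\varphi(x_1)$, and
$$\Phi(g_x,g_y)\ge c|\varphi(x)-\varphi(y)|^2 .$$
For $i=0,\dots,k$, there is an interval of length at least $ck^{-1/\alpha}$ on which $\varphi$ is within $\varphi(x_1)/(3k)$ of $i\varphi(x_1)/k$. Placing one latent variable in each of these intervals gives
$$\Gamma_k(f)\ge ck^{-2}(ck^{-1/\alpha})^{k+1}\ge e^{-k^2}$$
for all large $k$.

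(b) Let $\beta$ be any positive sequence. Choose probabilities $p_i>0$ with $(k+1)\sum_{i>k}p_i<\beta_k$ for all $k\ge1$. Put mass $p_i$ on the $i$th rational number in $[0,1]$, and let $\psi$ be the quantile function of this law. It is continuous because the support is all of $[0,1]$.

The graphon $f(x,y)=\{1+\psi(x)\psi(y)\}/2$ is continuous with values in $[1/2,1]$. It has infinitely many pairwise nonproportional rows, each occurring with positive probability. So $f\notin\mathcal B$. However,
$$\Gamma_k(f)\le\mathbb P\{\psi(\xi_1),\dots,\psi(\xi_{k+1})\text{ are distinct}\}\le(k+1)\sum_{i>k}p_i<\beta_k$$
for every $k$. Statement 2 of Theorem 3 fails, and so does statement 1. ∎

### A.8 Proof of Theorem 4

Condition on the step containing each $\xi_i$, and let $V$ be the set of nodes in the first step. The signs $h(\xi_i)$, $i\in V$, are independent and uniform. Put $\gamma=\varepsilon^2\rho_np/(1-\rho_np)\le\varepsilon^2\rho_n$. With independent uniform signs $\sigma_i$, the chi-square divergence between the two conditional laws satisfies
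$$1+\chi^2=\mathbb E\prod_{\substack{i<j\\ i,j\in V}}(1+\gamma\sigma_i\sigma_j)\le\mathbb E\exp\Big\{\frac\gamma2\Big(\sum_{i\in V}\sigma_i\Big)^2\Big\}\le(1-n\gamma)^{-1/2}\le\sqrt2 .$$
The second inequality follows from $e^{x^2/2}=\mathbb Ee^{xG}$ for standard normal $G$, and $\cosh x\le e^{x^2/2}$. The total variation distance is thus at most $\frac12(\sqrt2-1)^{1/2}<1/3$. This bound survives averaging over the steps, which proves the first claim.

Under $f^\varepsilon$ we have $P=\rho_nU\operatorname{diag}(B_0,\varepsilon p)U^\top$, where the columns of $U$ are the $k$ step indicators and the vector $(h(\xi_i))_i$. The matrix $U^\top U/n$ does not depend on $\varepsilon$ and converges to a positive definite diagonal matrix. So, with probability tending to one, the $(k+1)$th singular value of $P$ is at least $c(f)\varepsilon n\rho_n$. The Eckart–Young theorem gives the second claim. ∎
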